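# Online Assignment of Different-Sized Inputs in MapReduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** An all-to-all mapping schema places copies of inputs on reducers of capacity $q$ so that every two inputs share a reducer. If the inputs are small compared with $q$ and their total size $s$ is large, about $s^2/q^2$ reducers are necessary and sufficient. We ask how many are needed when the inputs arrive one at a time, the schema must be valid after every arrival, and no copy is ever removed. We prove that, as the largest input size becomes negligible compared with $q$, the optimal asymptotic competitive ratio for the number of reducers tends to

$$
\rho=\min_{\substack{0<L\le 1/2\\ 0<\gamma<1/L}}\ \frac{(1+\gamma e^{L})^2}{2\gamma}\exp\left(-\frac1\pi\int_{-\infty}^{\infty}\ln\Big(1+\frac{2\gamma\sin L\xi}{\xi}\Big)\frac{d\xi}{1+\xi^2}\right),
$$

which is numerically about $1.71$. The algorithm is deterministic, and the lower bound holds even if the whole stream is known in advance. For the communication cost, again with sufficiently small inputs, we prove that the optimal ratio lies between $1.54$ and $1.58$.

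**Keywords:** mapping schema, reducer capacity, online algorithms, covering designs, spectral factorization.

## 1. Introduction

A one-round MapReduce algorithm is described by a *mapping schema*, which says which inputs go to which reducers [2]. Afrati, Dolev, Korach, Sharma, and Ullman [1] study schemas for inputs of different sizes. In their *all-to-all* (A2A) problem, every two inputs must meet at a reducer, and no reducer may receive total size more than $q$.

**Number of Reducers and Communication Cost.** Inputs of total size $s$ require at least $s^2/q^2$ reducers. The *communication cost*, which is the total size of all copies, is at least $s^2/q$ [1].

Two kinds of construction appear in [1]. The first packs the inputs into bins of size $q/2$ and uses a reducer for each pair of bins. For small inputs it is off by a factor of 2 in both measures. The second kind, which includes the *AU method* of Afrati and Ullman [3], arranges smaller bins in a combinatorial design and can remove this factor. However, pairs of bins can be added as the data grows, whereas a design is chosen for one value of $s$. We ask how much of the factor 2 can be saved by a schema that has to grow with its data.

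**Motivating Examples.**

*Example 1.1 (Similarity-join on a growing collection).* Documents are added to an archive. At any moment, a user may ask to compare all pairs under a new similarity function. If the stored copies always form a mapping schema, the query needs no shuffle.

*Example 1.2 (Drug interactions).* In the drug-interaction problem described in [1], new drugs keep entering the market. We would like to extend the existing assignment for each new drug instead of replacing it.

**Problem Statement.** In the *online A2A problem*, inputs arrive one by one. After each arrival we may send any inputs seen so far to any reducers, but we may not remove a copy. The result must be an A2A mapping schema for the inputs seen so far.

**Outline of Paper and Our Contribution.**

- Section 2 defines the model and states the main theorem.
- Section 3 gives preliminary results on the constant $\rho\approx1.71$.
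- Section 4 proves lower bounds. On every stream of unbounded total size, every online schema uses at least $(\rho-o(1))s^2/q^2$ reducers at infinitely many steps. Its communication cost exceeds $1.54s^2/q$ at infinitely many steps.
- Section 5 gives an online algorithm for sufficiently small inputs. It uses at most $(\rho+\varepsilon)s^2/q^2+O_\varepsilon(1)$ reducers at all steps. With other parameters, its communication cost is at most $1.58s^2/q+O(q)$.

**Related Work.** The earlier results on A2A schemas concern a fixed list of inputs. Bermond et al. [4] give a $(3+\sqrt5)$-approximation for the number of reducers with arbitrary sizes. For equal sizes, a schema is a covering design, and asymptotically optimal constructions are well known [7]. Hall, Horsley, and Stinson [8] study the least capacity for a given number of machines. Elseidy et al. [6] study online joins in a different model, in which the data is repartitioned as it grows. We know of no earlier study of the online A2A problem. For small inputs, the results of [1] place its competitive ratio between 1 and 2.

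Other extremal structures also fail to be optimal on all their initial segments at once. Erdős showed this for infinite Sidon sets. Peng and Timmons [9] showed it for infinite $K_{2,t+1}$-free graphs, with a gap between their upper and lower constants.

We use two classical tools. Spectral factorization and the inequality in Lemma 3.2(a) come from the prediction theory of Szegő, Kolmogorov, and Krein; see [5]. Lemma 5.2 adapts Wilson's finite-field method for turning a design of large index into one of index one [10].

## 2. Online Mapping Schemas and Tradeoffs

A *stream* is an infinite list of inputs of sizes $w_1,w_2,\ldots\in(0,q/2]$ such that $s_n=w_1+\dots+w_n\to\infty$.

**Online Mapping Schema.** An online mapping schema for a stream is a sequence of assignments with two properties:

- The $n$th assignment is an A2A mapping schema for inputs $1,\dots,n$.
- Every reducer keeps in the $(n+1)$st assignment all the inputs it has in the $n$th.

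We write $z_n$ for the number of nonempty reducers after step $n$, and $c_n$ for the total size of their contents. An *online algorithm* produces the $n$th assignment from $w_1,\dots,w_n$ alone.

*Example 2.1.* Pack the inputs into bins of size $q/2$ by Next Fit, which starts a new bin whenever the next input does not fit. Keep one reducer for every bin and one for every pair of bins. If all sizes are at most $\delta q$, then $z_n=(2+O(\delta)+o(1))s_n^2/q^2$.

**Tradeoffs.** A new reducer can be filled in two ways.

- It can take old inputs. These have already met each other, so the pairs among them are wasted.
- It can keep room for future inputs. Then it is counted before it does most of its work.

The constant $\rho$ comes from the best balance between these two losses.

**Parameters for analysis.** Let $z_n^*$ and $c_n^*$ be the offline optima for the first $n$ inputs. Define

$$
\mathcal R_z(\delta)=\inf_{\text{online algorithms}}\ \ \sup_{\text{streams with all }w_i\le\delta q}\ \ \limsup_{n\to\infty}\frac{z_n}{z_n^*},
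$$

and define $\mathcal R_c(\delta)$ in the same way from $c_n/c_n^*$.

**Theorem 2.2 (Competitive ratios for small inputs).** *We have $\lim_{\delta\to0}\mathcal R_z(\delta)=\rho$. For all sufficiently small $\delta$, we have $1.54\le\mathcal R_c(\delta)\le1.58$.*

| Case | Input sizes | Where | Reducers | Communication |
|---|---|---|---|---|
| Offline optimum | small | [1], Section 5.3 | $1$ | $1$ |
| Online, pairs of bins | small | Example 2.1 | $2$ | $2$ |
| Online **lower bounds** | at most $q/2$ | Theorems 4.2, 4.3 | $\rho$ | $1.54$ |
| Online **upper bounds** | small | Theorem 5.3 | $\rho$ | $1.58$ |

*Table 1. Coefficients of $s^2/q^2$ and $s^2/q$. "Small" refers to the limit $\delta\to0$. The two bounds in the last row use different parameters.*

From now on, we scale the sizes so that $q=1$.

## 3. The Constant $\rho$: Preliminary Results

Let $\gamma>0$ and $L\ge0$ satisfy $\gamma L<1$. For a function $F$ of a real variable $\xi$, write $\operatorname{avg}F=\frac1\pi\int_{\mathbb R}F(\xi)\frac{d\xi}{1+\xi^2}$. Put

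$$
S(\xi)=1+\frac{2\gamma\sin L\xi}{\xi},\qquad G=\exp\big(\tfrac12\operatorname{avg}\ln S\big),\qquad A=1+\gamma e^L,\qquad R=\frac{A^2}{2\gamma G^2}.
$$

Note that $1-2/\pi\le S\le1+2\gamma L$. Call $(\gamma,L)$ *admissible* if also $0<L\le1/2$. We define $\rho$ as the infimum of $R$ over admissible pairs, and show in Section 5.3 that it is attained.

We use the Poisson formula for the right half-plane. If $\Psi$ is bounded and analytic on $\operatorname{Re}\zeta\ge0$, then $\operatorname{avg}\Psi(i\xi)=\Psi(1)$. In particular, $\operatorname{avg}e^{i\xi d}=e^{-|d|}$.

The first lemma provides the rate at which our reducers will take new inputs.

**Lemma 3.1.** *There is a unique nondecreasing $f:[0,L]\to[0,\gamma]$ with*

$$
f(d)+\int_d^Lf(u-d)f(u)\,du=\gamma\qquad(0\le d\le L).\tag{1}
$$

*Let $\mu=\int f$. Let $\nu$ be the measure with a unit atom at $0$ and density $f$, and let $N(\zeta)=\int e^{-\zeta u}d\nu(u)$. Then*

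$$
N(\zeta)N(-\zeta)=1+\frac{2\gamma\sinh L\zeta}{\zeta},\qquad(1+\mu)^2=1+2\gamma L,\qquad N(1)=G,\tag{2}
$$

*and $|N(\zeta)-1|\le\mu<1$ for $\operatorname{Re}\zeta\ge0$.*

*Proof.* Let $\Phi f(d)=\gamma-\int_d^Lf(u-d)f(u)\,du$. If $f:[0,L]\to[0,\gamma]$ is nondecreasing, the integral is nonincreasing in $d$ and is at most $\gamma^2L\le\gamma$. So $\Phi$ preserves this class of functions, which is closed in $L^1$. Moreover,

$$
\|\Phi f_1-\Phi f_2\|_1\le\tfrac12\iint|f_1(u)f_1(v)-f_2(u)f_2(v)|\,du\,dv\le\tfrac12\big(\|f_1\|_1+\|f_2\|_1\big)\|f_1-f_2\|_1.\tag{3}
$$

Since $\gamma L<1$, the map $\Phi$ is a contraction, and its fixed point is $f$.

Equation (1) says that the image of $\nu\times\nu$ under $(u,v)\mapsto u-v$ has a unit atom at $0$ and density $\gamma$ on $[-L,L]$. Taking Laplace transforms gives the first identity in (2), and $\zeta\to0$ gives the second. Hence $\mu<1$, and $\ln N$ is bounded and analytic on $\operatorname{Re}\zeta\ge0$. Since $|N(i\xi)|^2=S(\xi)$, the Poisson formula gives $N(1)=G$. ∎

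The lower bound uses the even function

$$
K(d)=A\cdot\operatorname{avg}\big(e^{-i\xi d}/S(\xi)\big).
$$

**Lemma 3.2.**

*(a) For every finitely supported measure $\lambda$ on $[0,\infty)$,*
$$\iint K(u-v)\,d\lambda(u)\,d\lambda(v)\ge\frac A{G^2}\Big(\int e^{-u}d\lambda(u)\Big)^2.$$

*(b) For all real $d$, $\ K(d)+\gamma\int_{d-L}^{d+L}K(t)\,dt=Ae^{-|d|}$.*

*(c) For $d\ge0$, $\ K(d)+\int_0^LK(d-v)f(v)\,dv=\frac AGe^{-d}$.*

*Proof.* For (a), let $\Psi(\zeta)=\int e^{-\zeta u}d\lambda(u)/N(\zeta)$. The left side equals $A\operatorname{avg}|\Psi(i\xi)|^2$, which is at least $A|\operatorname{avg}\Psi(i\xi)|^2=A\Psi(1)^2$.

The left side of (b) equals $A\operatorname{avg}e^{-i\xi d}$.

The left side of (c) equals $A\operatorname{avg}\big(e^{-i\xi d}N(-i\xi)/S\big)=A\operatorname{avg}\big(e^{-i\xi d}/N(i\xi)\big)$. Apply the Poisson formula to $e^{-\zeta d}/N(\zeta)$. ∎

The next lemma is what makes our two bounds meet.

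**Lemma 3.3.** *There is an admissible pair with $L<1/3$ and $\gamma L<0.7$ for which $K(0)=2$, $K(L)=e^L$, and $K$ is nonincreasing on $[0,\infty)$.*

Appendix A contains the proof.

## 4. Lower Bounds for the Online A2A Problem

We give each pair of inputs a value, and show that no reducer collects much value relative to its cost. Fix a stream and an online mapping schema for it. The schema may depend on the whole stream.

### 4.1 Values of Pairs and Reducers

Call $u_j=\ln s_j$ the *time* of step $j$, and put $p_j=w_j/s_j$. Let $\phi$ be continuous on $[0,\infty)$ with $0\le\phi(d)\le e^{-d}$, and let $I=\int_0^\infty\phi$. The *value* of a pair $i<j$ is $p_ip_j\,\phi(u_j-u_i)$.

**Lemma 4.1.** *(a) The pairs $i<j\le n$ have total value $(I+o(1))\ln s_n$.*

*(b) If $0=x_0\le x_1\le\cdots$ and $\limsup x_n/s_n^2=C<\infty$, then*
$$\sum_{j\le n}\frac{x_j-x_{j-1}}{s_j^2}\le(2C+o(1))\ln s_n.$$

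*Proof.* (a) The function $\tilde\phi(x)=\phi(-\ln x)/x$ is bounded and continuous on $(0,1]$, with integral $I$. We have

$$\sum_{i<j}p_i\phi(u_j-u_i)=\sum_{i<j}\frac{w_i}{s_j}\,\tilde\phi\Big(\frac{s_i}{s_j}\Big).$$

Up to one vanishing term, this is a Riemann sum of mesh at most $1/s_j$, so it tends to $I$. Also $p_j\to0$ and $-\ln(1-p_j)=u_j-u_{j-1}$ for $j\ge2$. Hence $\sum_{j\le n}p_j\sim\ln s_n$.

(b) The sum equals $x_n/s_n^2+\sum_{j<n}(x_j/s_j^2)(1-s_j^2/s_{j+1}^2)$, and $1-s_j^2/s_{j+1}^2\le2(u_{j+1}-u_j)$. ∎

Stop after step $n$. A reducer *serves* a pair $i<j$ if it holds both inputs after step $j$. Every pair is served by some reducer. The value $V$ of a reducer is the total value of the pairs it serves.

A copy of input $j$ is *fresh* if it was sent at step $j$, and *stale* otherwise. The later input of a served pair is always fresh. For a given reducer, let $a$ be the total size of its stale copies, and let $t_i$ be the time at which the stale copy of $i$ was sent. Let $\lambda$ have mass $p_j$ at $u_j$ for every fresh $j$, and put

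$$
M=\int e^ud\lambda,\quad P=\int e^{-u}d\lambda,\quad P(t)=\int_{u\ge t}e^{-u}d\lambda,\quad\langle\psi\rangle=\iint\psi(|u-v|)\,d\lambda(u)\,d\lambda(v).
$$

Then $M$ is the total size of the fresh copies, so $a+M\le1$. Also $\langle\cosh\rangle=MP$. Since $\phi(d)\le e^{-d}$, a pair $i<j$ has value at most $w_ip_je^{-u_j}$. Using this when $i$ is stale gives

$$
V\le\sum_{i\text{ stale}}w_iP(t_i)+\tfrac12\langle\phi\rangle.\tag{4}
$$

### 4.2 The Number of Reducers

**Theorem 4.2 (Lower bound on the number of reducers).** *For every stream and every online mapping schema, $\limsup z_n/s_n^2\ge\rho$.*

*Proof.* Take $(\gamma,L)$ from Lemma 3.3, and let

$$\phi(d)=\min\{e^{-d},\ 2\cosh d-K(d)\}.$$

This is nonnegative because $K\le2$. The second term attains the minimum exactly when $K(d)\ge e^d$, that is, when $d\le L$. Lemma 3.2(b) at $d=0$ gives $\int_0^LK=(A-2)/(2\gamma)$. Therefore

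$$I=2\sinh L-\frac{A-2}{2\gamma}+e^{-L}=\frac A{2\gamma}.$$

Consider a reducer that receives its first copy at time $t$. Its measure $\lambda$ is supported on $[t,\infty)$. By (4), and by Lemma 3.2(a) shifted by $t$,

$$
V\le aP+MP-\tfrac12\langle K\rangle\le P-\frac A{2G^2}e^{2t}P^2\le\frac{G^2}{2A}e^{-2t}.
$$

The sum of $e^{-2t}$ over all reducers is $\sum_{j\le n}(z_j-z_{j-1})/s_j^2$. Suppose that $C=\limsup z_n/s_n^2$ is finite. Then Lemma 4.1 gives $I\le CG^2/A$, so $C\ge IA/G^2=R\ge\rho$. ∎

*Note.* The bound $C\ge IA/G^2$ also holds for $\gamma=1$ and $L=0$. There $K(d)=2e^{-|d|}$ and $I=2\sqrt2-2$, which gives the simpler bound $C\ge4(\sqrt2-1)>1.656$.

### 4.3 The Communication Cost

**Theorem 4.3 (Lower bound on the communication cost).** *For every stream and every online mapping schema, $\limsup c_n/s_n^2>1.541$.*

*Proof.* Let $\kappa=0.265$ and $\phi(d)=\min\{e^{-d},\,2\kappa(\cosh d-e^{-8d})\}$. The first term decreases and the second increases. They cross in $(0.51,0.52)$, where both exceed $0.59$. Hence

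$$I\ge0.53\Big(\sinh0.51-\frac{1-e^{-4.08}}8\Big)+0.0059+e^{-0.52}>0.817.$$

For a reducer, let $W=\sum_{i\text{ stale}}w_ie^{-2t_i}+P$. The sum of $W$ over all reducers is $\sum_{j\le n}(c_j-c_{j-1})/s_j^2$. We show that $V\le\kappa W$. Lemma 4.1 then gives $\limsup c_n/s_n^2\ge I/(2\kappa)>1.541$.

Among the times $t_i$, choose $t$ to maximize $P(t)-\kappa e^{-2t}$. If $a=0$, choose any $t$. Put

$$\alpha=ae^{-t},\qquad Y=\langle e^{-8d}\rangle^{1/2},\qquad J(u)=e^{-u}\mathbf 1_{u\ge0}-2\kappa\cosh u.$$

By (4), $a+M\le1$, and $\frac12\langle\phi\rangle\le\kappa MP-\kappa Y^2$,

$$
\begin{aligned}
V-\kappa W&\le aP(t)+\tfrac12\langle\phi\rangle-\kappa(ae^{-2t}+P)(a+M)\\
&\le-\kappa\alpha^2+\alpha\int J(u-t)\,d\lambda(u)-\kappa Y^2.
\end{aligned}
$$

It suffices to show that the last integral is at most $2\kappa Y$. Translating $\lambda$ does not change $Y$, so we may take $t=0$.

Let $\Lambda(x)=\int_{u\ge x}e^{8(x-u)}d\lambda(u)$. Expanding the square shows that $\int_{\mathbb R}\Lambda^2=Y^2/16$. Define

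$$
\psi(x)=\begin{cases}16J(0)e^{8x},&x<0,\\ (J'(x)+8J(x))_+=(5.145e^{-x}-2.385e^x)_+,&x\ge0.\end{cases}
$$

Then $\int_{-\infty}^ue^{8(x-u)}\psi(x)\,dx\ge J(u)$ for all $u$. For $u<0$ this holds because $J(u)<0$. For $u\ge0$ it follows by integrating $(e^{8x}J)'\le e^{8x}\psi$ over $[0,u]$. Next,

$$\int_0^\infty\psi^2=\frac{5.145^2-2.385^2}2-5.145\cdot2.385\,\ln\frac{5.145}{2.385}<0.96.$$

Since $J(0)=0.47$, we get $\int_{\mathbb R}\psi^2<16(0.47)^2+0.96=16(0.53)^2$. By Cauchy–Schwarz, $\int J\,d\lambda\le\int\psi\Lambda\le0.53\,Y=2\kappa Y$. ∎

Both proofs bound a sum that is linear in the costs. So both theorems also hold for the expected costs of a randomized algorithm.

## 5. An Online Extension of the AU Method

We first describe a continuous solution, and then round it using lines over finite fields.

### 5.1 The Contents of a Reducer

In the continuous solution, $R\tau^2$ reducers are open when the total size is $\tau$. A reducer opened at that moment takes its contents from positions $\tau X$ of the stream, for a suitable random variable $X$. It can serve a pair only if one of the two positions is at least $\tau$.

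**Lemma 5.1.** *For every admissible $(\gamma,L)$, there is a random variable $X\in(0,2)$ with the following properties. If $X'$ is an independent copy of $X$, then every Borel set $\Omega\subseteq(0,\infty)^2$ satisfies*

$$
\int_0^\infty2R\tau\,\Pr\big[(\tau X,\tau X')\in\Omega,\ \max(X,X')\ge1\big]\,d\tau\ \ge\ \operatorname{area}(\Omega).\tag{5}
$$

*Moreover, $\theta:=\mathbb E[\max(1,X)^{-2}]=(G^2+\gamma e^{-L})/A$.*

*Proof.* Consider the equation

$$h(t)=1-\int_0^{\min(t,L)}f(v)h(t-v)\,dv\qquad(t\ge0).\tag{6}$$

Since $\mu<1$, its right side is a contraction, in the supremum norm, of the measurable functions $[0,\infty)\to[0,1]$. Let $h$ be the solution. Taking Laplace transforms gives $\int_0^\infty e^{-t}h(t)\,dt=1/G$.

Let $\bar\nu$ be $\nu$ plus the density $\gamma h(-u-L)$ on $u<-L$. By (2),

$$\int e^ud\bar\nu=\frac{1+2\gamma\sinh L}G+\frac{\gamma e^{-L}}G=\frac AG.$$

Let $\ln X$ have the law $(G/A)e^ud\bar\nu(u)$. Then $X\le e^L<2$, and $\theta=(G/A)(G+\gamma e^{-L}/G)$, as stated.

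Restrict $\bar\nu\times\bar\nu$ to $\max(u,v)\ge0$, and take its image under $(u,v)\mapsto u-v$. Besides an atom at $0$, the image has density $\gamma$ on the whole line. This follows from (1) on $[-L,L]$, and from (6) outside that interval.

Substitute $\tau=e^t$ and use $2R(G/A)^2=1/\gamma$. The left side of (5) becomes

$$\frac1\gamma\iint_{\max(u,v)\ge0}\ \int_{\mathbb R}e^{2t+u+v}\,\mathbf 1_\Omega(e^{t+u},e^{t+v})\,dt\ d\bar\nu(u)\,d\bar\nu(v).$$

The inner integral depends only on $r=u-v$. So the expression is at least $\iint e^{2t+r}\mathbf 1_\Omega(e^{t+r},e^t)\,dt\,dr=\operatorname{area}(\Omega)$. ∎

*Example.* Numerically, the best parameters for the number of reducers are $\gamma\approx2.23$ and $L\approx0.273$. A new reducer then gives about 43% of its capacity to old inputs, all from the first 76% of the data so far. It gives 36% to inputs that arrive as it opens. It fills the last 21% while the data grows by a further 31%.

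### 5.2 Dividing the Pairs by Colors

Reducers opened at different times must share the pairs between two parts of the stream without repeating each other's work. We arrange this by coloring the pairs. An *$\ell$-interval* is a set of integers $[i\ell,(i+1)\ell)$ with integer $i\ge0$.

**Lemma 5.2.** *Let $k\ge2$, and let $D\ge2$ be a power of two. There are a power of two $Q$ and colorings $\chi_{ll'}:\mathbb Z_{\ge0}^2\to\mathbb F_D$, for $1\le l<l'\le k$, such that the following hold for every power of two $\ell\ge kQ$ and all $\ell$-intervals $I_1,\dots,I_k$.*

*(a) Each color of $\chi_{ll'}$ occupies a $1/D$ fraction of $I_l\times I_{l'}$.*

*(b) For any choice of colors $(c_{ll'})$, there are $\ell^2/D$ tuples in $I_1\times\dots\times I_k$ such that, for all $l<l'$, every pair in $I_l\times I_{l'}$ of color $c_{ll'}$ occurs in positions $l,l'$ of one of the tuples.*

*Proof.* Let $Q>k(D^k+1)$ be a power of $D$. Choose distinct $\omega_1,\dots,\omega_k\in\mathbb F_Q$ such that, for each $l'$, the elements $1/(\omega_{l'}-\omega_l)$ with $l<l'$ are linearly independent over $\mathbb F_D$. This can be done greedily, because each of the fewer than $D^k$ nontrivial relations excludes fewer than $k$ values of $\omega_{l'}$.

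Fix a bijection between residues modulo $Q$ and $\mathbb F_Q$, and write $\bar x$ for the element that corresponds to $x$. Using the trace $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_D$, put

$$\chi_{ll'}(x,y)=\operatorname{Tr}\frac{\bar y-\bar x}{\omega_{l'}-\omega_l}.$$

Part (a) holds because the trace is linear and onto.

For (b), choose $o_1,\dots,o_k\in\mathbb F_Q$ in turn so that $\operatorname{Tr}\big((o_{l'}-o_l)/(\omega_{l'}-\omega_l)\big)=c_{ll'}$ for all $l<l'$. The conditions on $o_{l'}$ are independent linear equations over $\mathbb F_D$, since the trace form is nondegenerate. So they can be satisfied.

An element $x$ of an $\ell$-interval is determined by $\bar x$ and by $\hat x=\lfloor(x\bmod\ell)/Q\rfloor$. Identify the values of $\hat x$ with the elements of $\mathbb F_{\ell/Q}$, and fix distinct $\omega'_1,\dots,\omega'_k$ in that field. Take all tuples

$$\bar x_l=o_l+\alpha+\beta\omega_l,\qquad\hat x_l=\alpha'+\beta'\omega'_l,$$

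where $\alpha,\beta\in\mathbb F_Q$, $\operatorname{Tr}\beta=0$, and $\alpha',\beta'\in\mathbb F_{\ell/Q}$. There are $\ell^2/D$ of them. Any pair of values in positions $l,l'$ determines $\alpha,\beta,\alpha',\beta'$, and $\operatorname{Tr}\beta=0$ exactly when the pair has color $c_{ll'}$. ∎

### 5.3 The Algorithm

The algorithm places its bins, row by row, in an array with $k$ columns and rows $0,1,2,\ldots$. Each bin has size $1/k$.

A *block* is a set of at most $k$ bins together with an *opening row*. Each block is one reducer. When its opening row is started, the reducer receives the current contents of its bins. From then on, it receives every input put into one of them. A block *handles* two bins in rows $x$ and $y$ if it contains both and its opening row is at most $\max(x,y)$.

**Algorithm 1.** The parameters are an admissible pair, an even integer $k$, and powers of two $H,D\ge2$. All inputs have size at most $1/k^2$. Only step 1 looks at the inputs; the other steps define a fixed family of blocks.

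1. *Bin-packing.* Fill the bins in order by Next Fit.

2. *Pairs within a column.* Divide each column into groups of $k/2$ consecutive bins. Make a block of every two groups of a column, equal or not. It opens at the first row of the later group.

3. *A finite table.* Let $X_1,\dots,X_k$ be independent copies of $X$. For $\tau\in[1,2)$, define the *pattern*
$$(b;i_1,\dots,i_k)=(\lfloor H\tau\rfloor;\lfloor H\tau X_1\rfloor,\dots,\lfloor H\tau X_k\rfloor).$$
There are at most $H(4H)^k$ patterns. Make a table in which a pattern $\mathbf p$ has
$$\Big\lceil DH^2\int_1^22R\tau\Pr[\text{the pattern is }\mathbf p]\,d\tau\Big\rceil$$
entries.

4. *Colors.* Number the colors $1,\dots,D$. There is a *phase* $j$ whenever $\ell_j=2^j/H\ge kQ$. For each $l<l'$ and each $(i,i')$, list the entries with $(i_l,i_{l'})=(i,i')$ and $b\le\max(i,i')$. In even phases, give them the colors $c_{ll'}=1,2,\ldots$ in turn. In odd phases, give them $c_{ll'}=D,D-1,\ldots$. Entries beyond the $D$th of a list, and unlisted entries, get an arbitrary $c_{ll'}$.

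5. *Main blocks.* In phase $j$, apply Lemma 5.2(b) to each entry, with its colors and the intervals $I_l=[i_l\ell_j,(i_l+1)\ell_j)$. Each tuple $(x_1,\dots,x_k)$ gives a block containing, for every $l$, the bin in row $x_l$ of column $l$. The block opens at row $b\ell_j$.

6. *Remaining pairs.* Give every pair of bins not yet handled its own block, which opens at the later of the two rows.

*Algorithm correctness.* No block exceeds the capacity. Every two bins, equal or not, are handled by some block. That block is open when the later of any two inputs in those bins arrives, so it holds both inputs at that step.

**Theorem 5.3 (Upper bounds obtained using Algorithm 1).** *For every admissible $(\gamma,L)$ and every $\varepsilon>0$, there are $k,H,D$ such that, on every stream with sizes at most $1/k^2$ and for all $n$,*

$$z_n\le(R+\varepsilon)s_n^2+O(1),\qquad c_n\le(R\theta+\varepsilon)s_n^2+O(1).$$

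*The additive constants depend only on $\gamma$, $L$, and $\varepsilon$.*

*Proof.* Suppose that $T$ rows have been started. A completed row holds total size more than $1-1/k$, so $T\le1+s_n/(1-1/k)$. We count the blocks with opening row below $T$. Each contributes at most 1 to either cost.

*Blocks of step 2.* There are at most $2T^2/k+O_k(T)$ of them.

*Blocks of step 5.* Only phases with $2^j<T$ contribute. An entry produces $4^j/(DH^2)$ blocks in phase $j$. Hence the rounding up in step 3 accounts for at most $2(4H)^kT^2/D$ blocks.

Apart from this rounding, the blocks of phase $j$ are counted by the measure $2R\tau\,d\tau$ on $[2^j,2^{j+1})$, where $\tau$ has now been multiplied by $2^j$. The opening row of such a block is at least $(1-1/H)\tau$. Nothing is sent to it from its $l$th bin before row $(1-1/H)\tau\max(1,X_l)$. Put $T'=T/(1-1/H)$. The number of these blocks that are open is at most $\int_0^{T'}2R\tau\,d\tau=RT'^2$. Their communication cost is at most

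$$\frac1k\sum_{l=1}^k\mathbb E\int_0^{T'/\max(1,X_l)}2R\tau\,d\tau=R\theta T'^2.$$

*Blocks of step 6.* Fix columns $l<l'$. Let $\Pi_j$ be the measure on the left of (5), with $\tau$ restricted to $[2^j,2^{j+1})$. Let $r_j$ be the density of its absolutely continuous part, so that $r_j(x,y)=r_0(2^{-j}x,2^{-j}y)$. Write $r_j[C]$ for the mean of $r_j$ on a square $C$.

Since $X<2$, only $\Pi_{j-1}$ and $\Pi_j$ have mass on
$$\Sigma_j=\{(x,y):2^j\le\max(x,y)<2^{j+1}\}.$$
By (5), $r_{j-1}+r_j\ge1$ almost everywhere on $\Sigma_j$.

Call $C=[i\ell_j,(i+1)\ell_j)\times[i'\ell_j,(i'+1)\ell_j)$ a *$j$-cell*. The condition $\max(X_l,X_{l'})\ge1$ implies $b\le\max(i_l,i_{l'})$. So the list for $(i,i')$ in step 4 has at least $DH^24^{-j}\Pi_j(C)\ge D\,r_j[C]$ entries. Phase $j$ handles all pairs in $C$ whose color was given to an entry of this list.

Now suppose that phases $j-1$ and $j$ both exist. Let $C\subseteq\Sigma_j$ be a $(j-1)$-cell, and let $C'$ be the $j$-cell containing it. The two phases take colors from opposite ends. By Lemma 5.2(a), the fraction of unhandled pairs in $C$ is at most

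$$\big(1-r_{j-1}[C]-r_j[C']\big)_+\le\big|r_j[C]-r_j[C']\big|.$$

Thus $\Sigma_j$ contains at most $\eta_H4^j$ unhandled pairs. Here $\eta_H$ is the $L^1$ distance between the averages of $r_0$ over the grids of mesh $1/H$ and $1/(2H)$. Since $r_0$ is integrable, both averages converge to it in $L^1$, so $\eta_H\to0$ as $H\to\infty$. Summing over $j$ and over pairs of columns gives at most $k^2\eta_HT^2+O(1)$ blocks.

To finish, choose $k$ large, then $H$ large in terms of $k$, and then $D$ large in terms of $k$ and $H$. ∎

*Competitive ratio (proof of Theorem 2.2).* For $n\ge2$, every input needs at least $s_n$ copies, so $z_n^*\ge c_n^*\ge s_n^2$, as in [1].

Offline, these bounds are nearly attained when all sizes are at most $1/k^2$. Perform steps 1 and 2, and take the least prime $p\ge\max(T,k)$. As in the AU method, use the $p^2$ blocks that take row $\alpha+\beta l\bmod p$ from each column $l$. They cover all pairs of bins in different columns, and $p=(1+o(1))T$. Hence
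$$c_n^*\le z_n^*\le(1+O(1/k)+o(1))s_n^2.$$

Theorems 4.2 and 5.3 now give $\mathcal R_z(\delta)\to\rho$. Appendix B shows that $R\theta<1.5791$ for $\gamma=2.52$ and $L=0.375$. Together with Theorems 4.3 and 5.3, this gives the bounds on $\mathcal R_c(\delta)$. ∎

Theorem 5.3 also shows that neither lower bound of Section 4.2 can exceed $\rho$. Hence the pair of Lemma 3.3 attains $R=\rho$, and $\rho>1.656$. In particular, for small inputs the optimal ratio for communication is strictly smaller than that for reducers.

**Open problem.** We have not determined the exact ratio for the communication cost. Is it attained by the family in Lemma 5.1, extended to larger values of $\gamma L$?

## 6. Conclusion

For small inputs known in advance, designs save a factor of 2 over pairing bins. If the schema must stay valid as inputs arrive and copies are never removed, only part of this saving remains: the best coefficient for the number of reducers is $\rho\approx1.71$. The number of reducers and the communication cost, which agree to first order offline, have different optimal coefficients online.

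Our upper bounds need a restriction on sizes, since inputs of size $q/2$ require about $2s^2/q^2$ reducers even offline. The optimal competitive ratio for unrestricted sizes remains open.

## Appendix A. Proof of Lemma 3.3

**Claim A.1.** *If $0<L\le1/3$ and $\gamma L\le0.7$, then $K$ is nonincreasing on $[0,\infty)$.*

*Proof.* Put $\sigma=2\gamma\sinh L$ and $\mu^+=\int_0^Le^vf(v)\,dv$. By (2), we have $\mu<0.55$ and $2\gamma L=\mu(2+\mu)$. Since $\sinh L\le1.02L$, it follows that $\sigma\le2.601\mu$.

Since $f\le\gamma$, the mean of the probability density $f/\mu$ is at most
$$L-\frac{\mu}{2\gamma}=L\,\frac{1+\mu}{2+\mu}<0.21.$$
Jensen's inequality gives $G\ge1+\mu e^{-0.21}\ge1+0.81\mu>\sigma$. By (2), $G(1+\mu^+)=1+\sigma$. Hence

$$\mu^+<1/G<1,\qquad\sigma\mu^+<1.\tag{7}$$

By Lemma 3.2(b), $K$ is Lipschitz, and is continuously differentiable away from $0$. For $d>0$, write $K'(d)=-Ae^{-d}y(d)$. Differentiating parts (b) and (c) of that lemma gives

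$$y(d)=1-\gamma\int_{|d-L|}^{d+L}e^{d-t}y(t)\,dt,\tag{8}$$

$$y(d)=\frac1G-\int_0^L\operatorname{sgn}(d-v)\,e^{d-|d-v|}\,y(|d-v|)f(v)\,dv.\tag{9}$$

The weights on $y$ in (8) have total at most $\sigma$. Those in (9) have total absolute value at most $\mu^+$, because $d-|d-v|\le v$. Applying (9) on $(0,T]$, for every $T\ge L$, shows that $|y|\le1/(G(1-\mu^+))$.

So $Z=\sup\max(-y,0)$ is finite. By (8), $y\le1+\sigma Z$. Then (9) and (7) give

$$-y\le\mu^+\max(Z,1+\sigma Z)-1/G\le\max(\mu^+,\sigma\mu^+)\,Z.$$

The last coefficient is less than 1, so $Z=0$. ∎

*Proof of Lemma 3.3.* Differentiation under the integral sign gives

$$\gamma\,\frac{\partial\ln R}{\partial\gamma}=\frac{K(0)-2}A,\qquad\frac{\partial\ln R}{\partial L}=\frac{2\gamma\,(e^L-K(L))}A.$$

Minimize $R$ over $\gamma>0$, $L\ge0$, $\gamma L\le0.7$. In this region $G^2\le2.4$, so $R\ge(\gamma^{-1}+2e^L+\gamma)/4.8$, and the minimum is attained. It is not attained at $L=0$, where $K(0)=A>1$ and so $\partial R/\partial L<0$. At the minimizer, either variable can be decreased without leaving the region. Therefore

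$$K(0)\le2,\qquad K(L)\ge e^L,\tag{10}$$

with equalities if $g:=\gamma L<0.7$. By Claim A.1, it remains to show that $L<1/3$ and $g<0.7$.

*Step 1: $L<1/3$.* Vary $L$ with $g$ fixed. The function $F(x)=Lf(Lx)$ solves (1) with parameters $(g,1)$, so it does not change. Thus $G=1+\int_0^1F(x)e^{-Lx}dx$ decreases in $L$. The derivative of
$$R=\frac{(L+ge^L)^2}{2gLG^2}$$
vanishes at the minimizer, so the derivative of $(L+ge^L)^2/L$ is nonpositive there. This says that $L\le ge^L(1-2L)$. The right side decreases in $L$, and at $L=1/3$ it is at most $0.7e^{1/3}/3<1/3$. Hence $L<1/3$, and $K$ is nonincreasing by Claim A.1.

*Step 2: $g<0.7$.* Suppose that $g=0.7$, so that $A=1+0.7e^L/L$. Since $f$ is nondecreasing, Chebyshev's integral inequality gives
$$G\le\bar G:=1+0.55\,\frac{1-e^{-L}}L.$$
Lemma 3.2(a) for a unit mass at $0$, together with (10), gives

$$A\le2\bar G^2.\tag{11}$$

Subtract Lemma 3.2(c) at $d=L$ from the same identity at $d=0$:

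$$K(0)-K(L)+\int_0^{L/2}\big(K(v)-K(L-v)\big)\big(f(v)-f(L-v)\big)\,dv=(1-e^{-L})\frac AG.$$

The integral is nonpositive, by the monotonicity of $K$ and $f$. With (10), we obtain

$$(1-e^{-L})A/\bar G\le2-e^L.\tag{12}$$

At $L=0.27$, we have $A>4.396$ and $2\bar G^2<4.393$. On $(0,0.27]$, the derivative of $A$ is below $-7$, and that of $2\bar G^2$ is above $-2$. So (11) fails for $L\le0.27$.

At $L=0.27$, the left side of (12) exceeds $0.701$ and the right side is below $0.691$. As $L$ grows, $(1-e^{-L})A=1-e^{-L}+0.7(e^L-1)/L$ increases, while $\bar G$ and $2-e^L$ decrease. So (12) fails for $L\ge0.27$. This is a contradiction. ∎

## Appendix B. Numerical Values

The integral $G$ is close to an elementary function.

**Claim B.1.** *For an admissible pair, let $\mu=\sqrt{1+2\gamma L}-1$ and*
$$G_0=1+\int_0^1\big(\mu+\mu^2(x-\tfrac12)\big)e^{-Lx}\,dx.$$
*Then $|G-G_0|\le0.015\,(1-e^{-L})\,\mu^4/(1-\mu)$.*

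*Proof.* Let $F(x)=Lf(Lx)$ and $F_0(x)=\mu+\mu^2(x-\frac12)$. Both are nonnegative on $[0,1]$ and have integral $\mu$. Let $\Phi$ be the map of Lemma 3.1 with parameters $(\gamma L,1)$, so that $\Phi F=F$. Direct integration gives

$$F_0-\Phi F_0=\mu^4(1-3x+2x^3)/12,$$

whose $L^1$ norm is less than $0.03\mu^4$. By (3), $\|F-F_0\|_1\le\mu\|F-F_0\|_1+0.03\mu^4$. Since $F-F_0$ has integral zero, $|G-G_0|\le\frac12(1-e^{-L})\|F-F_0\|_1$. ∎

*Communication cost.* For $\gamma=2.52$ and $L=0.375$, we have $\mu=0.7$ and $G_0=1.5709\ldots$, so $G>1.567$. Hence

$$R\theta=\frac A{2\gamma}+\frac{Ae^{-L}}{2G^2}<0.9260+0.6531=1.5791.$$

*Number of reducers.* For $\mu=0.5$ and $L=0.275$, we have $G_0=1.4321\ldots$, so $G>1.4316$ and $R<1.711$. With Section 5.3, this proves $1.656<\rho<1.711$.

The minimum of $R$ is attained in the region $\mu<0.55$, $L<1/3$. By Claim B.1, replacing $G$ by $G_0$ changes $R$ by less than $0.2\%$ there. Numerical minimization of the resulting elementary function gives about $1.7094$, near $\mu=0.49$ and $L=0.273$. This is the source of the value $\rho\approx1.71$; no proof above depends on this last evaluation.
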